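# Structured Prediction Theory Based on Local Factor Graph Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The margin bound of Cortes, Kuznetsov, Mohri and Yang (2016) for structured prediction involves a Rademacher average in which each of the $|F|$ factors carries the weight $\sqrt{|F|}$. We show that this weight can be removed when the inputs read by the factors are independent given finite-valued hidden states. The price is an additive term that depends on the hypothesis set only through its $L_2$ diameter. The hidden states and the labels may be arbitrarily dependent. The loss, the factor graph and the hypothesis set remain general, and both additive and multiplicative margins are covered. For rich hypothesis sets, the complexity term improves by a factor of order $\sqrt{|F|}$.

We also prove a lower bound. For label sets of bounded size, it matches our guarantee up to a squared logarithm, for all values of the complexity and the diameter. The main tool is a new contraction inequality for functions that are Lipschitz in each part of an example.

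## 1 Introduction

In tagging, parsing, speech recognition and image segmentation, a single example consists of many parts. A predictor typically scores an output by adding local terms, one for each factor of a graph, and returns the output with the highest score. The number of factors $|F|$ grows with the length of the sentence or the size of the image, so its role in a learning guarantee matters.

Early guarantees concerned linear hypotheses (Taskar et al., 2003; McAllester, 2007). Cortes et al. (2016, Theorem 1) proved a margin bound for general losses, hypothesis sets and factor graphs. For linear hypotheses, its complexity term is of order $|F|\sqrt{d/m}$, where $m$ is the sample size and $d$ the number of labelings of a factor. Mustafa et al. (2021) and Li and Liu (2021) made the dependence on $d$ logarithmic, and the latter obtained faster rates under further conditions. The bound of Mustafa et al. is still linear in $|F|$.

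A second line of work exploits weak dependence among the parts of an example (London et al., 2016; Ciliberto et al., 2019; Boll and Schnörr, 2023). It treats losses that are sums over parts, restricts the joint law of inputs and labels, and concerns either stable predictors or one particular estimator.

This paper improves the dependence on $|F|$ for general losses and hypothesis sets, with no assumption on the labels. The weight $\sqrt{|F|}$ in the bound of Cortes et al. arises because changes in the scores of different factors can all push the loss in the same direction. For a given pair of hypotheses this can happen. We show that, for conditionally independent inputs, it can happen only for a family of hypotheses of limited entropy. The weight therefore needs to be paid only at the coarsest scales of the hypothesis set.

Section 2 fixes the notation. Section 3 states the new guarantees and compares them with earlier ones. Section 4 gives the lower bound. All proofs are in Appendix A.

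## 2 Preliminaries

Let $\mathcal X$ be the input space and $\mathcal Y=\mathcal Y_1\times\dots\times\mathcal Y_l$ a finite output space. All spaces are standard Borel, and hypothesis sets are countable or pointwise separable. The letters $C,c$ denote positive universal constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$. The Euclidean norm is written $\|\cdot\|$.

**Loss functions.** The loss $\mathsf L:\mathcal Y\times\mathcal Y\to\mathbb R_+$ is any function that vanishes exactly on the diagonal. Its maximum is $M$.

**Scoring functions and factor graphs.** We fix a factor graph with factor set $F$, and write $\mathcal Y_f$ for the set of labelings of the variables adjacent to $f$. Each $h\in\mathcal H$ has the form $h(x,y)=\sum_{f\in F}h_f(x,y_f)$ and predicts $\mathsf h(x)=\operatorname{argmax}_y h(x,y)$.

**Learning scenario.** The sample $S=((x_i,y_i))_{i\le m}$ is i.i.d. from $\mathcal D$, and $R(h)=\mathbb E\,\mathsf L(\mathsf h(x),y)$. With $\Phi^*(r)=\min(M,\max(0,r))$, the two margin losses are
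$$
\Phi^*\Big(\max_{y'\ne y}\ \mathsf L(y',y)-\tfrac{h(x,y)-h(x,y')}{\rho}\Big)
\quad\text{and}\quad
\Phi^*\Big(\max_{y'\ne y}\ \mathsf L(y',y)\big(1-\tfrac{h(x,y)-h(x,y')}{\rho}\big)\Big).
$$
Their expectations are $R^{\rm add}_\rho(h)$ and $R^{\rm mult}_\rho(h)$. Their sample averages are $\widehat R^{\rm add}_{S,\rho}(h)$ and $\widehat R^{\rm mult}_{S,\rho}(h)$.

**Local inputs.** Partition $F$ into blocks $B_1,\dots,B_n$, and suppose that the factors in $B_k$ read $x$ only through a *local input* $x^k$. We say that the local inputs *have $A$ hidden states* if there are random variables $a^1,\dots,a^n\in[A]$ such that, given all of them, the $x^k$ are independent and $x^k$ has a law $P_{k,a^k}$.

Nothing is assumed about the joint law of the states, or about the law of $y$ given the states and $x$. Hidden Markov models of any order qualify, as do hidden Markov random fields at any temperature, with arbitrary emission laws. Every problem qualifies with $n=A=1$.

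## 3 General learning bounds for structured prediction

### 3.1 Complexity measure

Collect the scores of block $k$ in the vector
$$
\mathbf h_k(x^k)=\big(\sqrt{|B_k|}\,h_f(x,y)\big)_{f\in B_k,\ y\in\mathcal Y_f}\in\mathbb R^d,\qquad d=\max_k\sum_{f\in B_k}|\mathcal Y_f|,
$$
padded with zeros if necessary. With $\epsilon_{ik}$ independent and uniform on $\{\pm1\}^d$, define the *local factor graph complexity* and the *diameter* of $\mathcal H$ by
$$
\mathfrak R^{\rm loc}_m(\mathcal H)=\frac1m\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^m\sum_{k=1}^n\langle\epsilon_{ik},\mathbf h_k(x_i^k)\rangle,
\qquad
b(\mathcal H)^2=\sup_{h,h'\in\mathcal H}\sum_{k=1}^n\mathbb E\|\mathbf h_k(x^k)-\mathbf h'_k(x^k)\|^2 .
$$
The complexity $\mathfrak R^G_m(\mathcal H)$ of Cortes et al. is the same average with $\sqrt{|F|}$ in place of $\sqrt{|B_k|}$. For blocks of equal size, $\mathfrak R^G_m=\sqrt n\,\mathfrak R^{\rm loc}_m$. When each block is a single factor, $\mathfrak R^{\rm loc}_m$ carries no weight at all.

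### 3.2 Generalization bounds

Throughout, $\kappa=nd\sqrt A\,\log^2(3ndA)$. Our main result is the following.

**Theorem 1.** *Suppose that the local inputs have $A$ hidden states, and let*
$$
\mathfrak C_m(\mathcal H)=\min\Big\{4\sqrt2\,\mathfrak R^G_m(\mathcal H),\ \ C\Big(\mathfrak R^{\rm loc}_m(\mathcal H)+\frac{\kappa\, b(\mathcal H)}{\sqrt m}\Big)\Big\}.
$$
*Let $\rho,\delta>0$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $h\in\mathcal H$:*
$$
R(h)\le R^{\rm add}_\rho(h)\le\widehat R^{\rm add}_{S,\rho}(h)+\frac{1}{\rho}\,\mathfrak C_m(\mathcal H)+M\sqrt{\frac{\log(1/\delta)}{2m}},
$$
$$
R(h)\le R^{\rm mult}_\rho(h)\le\widehat R^{\rm mult}_{S,\rho}(h)+\frac{M}{\rho}\,\mathfrak C_m(\mathcal H)+M\sqrt{\frac{\log(1/\delta)}{2m}}.
$$

The first entry of the minimum is the bound of Cortes et al., and the second is new. Its leading term has no logarithmic factor, $\kappa$ does not depend on $m$, and the scores need not be bounded.

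The ratio $m\,\mathfrak R^{\rm loc}_m(\mathcal H)^2/b(\mathcal H)^2$ is an effective dimension of $\mathcal H$. Once it exceeds $\kappa^2$, we have $\mathfrak C_m\lesssim\mathfrak R^{\rm loc}_m$. For equal blocks this is a gain of order $\sqrt n$.

Theorem 1 follows from a contraction inequality that does not refer to factor graphs.

**Theorem 2.** *Let $x^1,\dots,x^n$ have $A$ hidden states, and let $\zeta$ be any random variable defined jointly with them. Let $\mathcal H$ be a set of tuples $(\mathbf h_1,\dots,\mathbf h_n)$ of $\mathbb R^d$-valued functions. Let $\psi$ be a bounded function with*
$$
|\psi(\zeta,w_1,\dots,w_n)-\psi(\zeta,w_1',\dots,w_n')|\le\sum_{k=1}^n\|w_k-w'_k\|.
$$
*Then, for i.i.d. copies $(x_i,\zeta_i)$ and independent Rademacher signs $\sigma_i$,*
$$
\frac1m\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^m\sigma_i\,\psi\big(\zeta_i,\mathbf h_1(x_i^1),\dots,\mathbf h_n(x_i^n)\big)\ \lesssim\ \mathfrak R^{\rm loc}_m(\mathcal H)+\frac{\kappa\,b(\mathcal H)}{\sqrt m}.
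$$

For the same quantity, the vector contraction inequality (Maurer, 2016a; Cortes et al., 2016, Lemma 5) gives $\sqrt{2n}\,\mathfrak R^{\rm loc}_m$. The inequality of Foster and Rakhlin (2019) exploits the stronger property of $\ell_\infty$-Lipschitz continuity. A bound made of a width term and a diameter term also appears in the chain rule of Maurer (2016b), where the width is multiplied by a Euclidean Lipschitz constant.

Hidden states can be traded for a bound on conditional densities. This covers, for instance, Markov chains with bounded transition densities on a continuous space.

**Corollary 3.** *Suppose instead that, for each $k$, the law of $x^k$ given $x^1,\dots,x^{k-1}$ has density at most $A$ with respect to a fixed probability measure $\mu_k$. Let $J=\lceil A\log(2mn)\rceil$. Then the bounds of Theorem 1 hold with an extra term $M/m$ and with*
$$
\mathfrak C_m(\mathcal H)=C\Big(J\,\mathfrak R^{\rm loc}_{mJ}(\mathcal H)+\frac{ndJ^{3/2}\log^2(3ndJ)\,b(\mathcal H)}{\sqrt m}\Big),
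$$
*where the complexity and the diameter are computed under $\mu_1\otimes\dots\otimes\mu_n$.*

### 3.3 Special cases and comparisons

**Markov networks.** For a chain with factors $h_k(x^k,y_{k-1},y_k)$, each block is one factor and the weight $\sqrt{|F|}$ disappears. For a graph of bounded degree in which each factor reads the input at one of its vertices, the weight becomes a constant. In the next two examples, blocks are single factors.

**Linear hypotheses.** Let $h_f(x,y)=\mathbf w\cdot\Psi_f(x,y)$ with $\|\mathbf w\|\le\Lambda$ and $\|\Psi_f\|\le r_2$. Put $\Sigma=\sum_{f,y}\mathbb E[\Psi_f(x,y)\Psi_f(x,y)^\top]$. Then $b=2\Lambda\|\Sigma\|_{\rm op}^{1/2}$, and Jensen's inequality gives $\mathfrak R^{\rm loc}_m\le\Lambda\sqrt{\operatorname{tr}\Sigma/m}$. Hence
$$
\mathfrak C_m\lesssim\frac{\Lambda}{\sqrt m}\Big(r_2\sqrt{|F|\,d}+\kappa\,\|\Sigma\|_{\rm op}^{1/2}\Big).
$$
The first term dominates when the features are spread over many directions. For indicators of word–label pairs, it suffices that every word has probability at most $d/\kappa^2$ at each position. In that regime, the coefficients of $\Lambda r_2/(\rho\sqrt m)$ are as follows, up to constants.

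| Bound | Coefficient |
|---|---|
| Cortes et al. (2016) | $\lvert F\rvert\sqrt d$ |
| Mustafa et al. (2021) | $\lvert F\rvert$, times logarithms in $m$, $d$ and $\lvert F\rvert$ |
| Theorem 1 | $\sqrt{\lvert F\rvert\, d}$ |

The last is of smallest order whenever $d\le|F|$.

**Nonparametric hypotheses.** Let $h_k(x,y)=g_y(x^k)$, where each $g_y:[0,1]^q\to[-1,1]$ is 1-Lipschitz and $q\ge3$. On any $N$ points, such functions have Rademacher average $O_q(N^{-1/q})$, so $\mathfrak R^{\rm loc}_m=O_q(nd\,(mn)^{-1/q})$. For large $m$ the diameter and confidence terms are of lower order. The deviation per position for the Hamming loss is then $O_q(d\,(mn)^{-1/q}/\rho)$. This is the rate for $mn$ independent labeled points, although the labels within an example may be arbitrarily dependent. The bound of Cortes et al. is larger by a factor of $\sqrt n$.

**Few large examples.** The bounds of London et al. (2016) and Boll and Schnörr (2023) can be informative even for $m=1$. Ours are not, since we assume nothing about the dependence among labels. The two kinds of result are complementary.

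## 4 Lower bounds

The diameter term cannot be avoided.

**Theorem 4.** *Let $n,A\ge1$, $m\ge nA$ and $r,b,\rho>0$. There is a problem with $n$ unary factors, each forming a block, with $d\le4$ and $A$ hidden states, such that $\mathfrak R^{\rm loc}_m(\mathcal H)\le r$, $b(\mathcal H)\le b$, and*
$$
\mathbb E\sup_{h\in\mathcal H}\big[R(h)-\widehat R^{\rm add}_{S,\rho}(h)\big]\ \ge\ \frac c\rho\,\min\Big\{\sqrt n\,r,\ \ r+\frac{n\sqrt A\,b}{\sqrt m}\Big\}.
$$
*The same inequality holds with $\widehat R^{\rm mult}_{S,M\rho}$ in place of $\widehat R^{\rm add}_{S,\rho}$.*

For bounded $d$, the right-hand side matches the complexity term of Theorem 1 up to the factor $\log^2(3ndA)$. The confidence term does not account for it: in our constructions, $M/\sqrt m$ is smaller by a factor of order at least $\sqrt{nA}$. Taking $A$ large also shows that the weight $\sqrt{|F|}$ cannot be removed without some restriction on the inputs.

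## 5 Conclusion

For conditionally independent inputs, the weight $\sqrt{|F|}$ in the factor graph margin bound can be replaced by an additive diameter term, and this trade-off is nearly optimal. We have not optimized the universal constant or the dependence of $\kappa$ on $d$. It remains open whether a similar result holds for factors that read overlapping windows of a continuous input.

## A Proofs

Appendix A.1 collects known tools. Appendix A.2 proves a covering lemma, which is the main new step. Appendix A.3 derives Theorem 2 from it. Appendices A.4 and A.5 prove the learning bounds and the lower bound. For a random variable $X$, $\|X\|_p$ denotes its $L_p$ norm.

### A.1 Tools

**(T1)** If a martingale $N$ starts at $0$ and has increments bounded by $\tau$, then $\mathbb E\exp(\lambda N-\lambda^2\langle N\rangle)\le1$ for $|\lambda|\tau\le1$. Here $\langle N\rangle$ is the sum of the conditional variances. In particular, let $U$ be a sum of independent $[0,\omega]$-valued variables, with $\mathbb EU\le r$ and with second moments summing to at most $r^2$. Then $\mathbb E\cosh(\lambda U)\le e^{2\lambda^2r^2}$ for $|\lambda|\omega\le1$.

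**(T2)** If the $\xi_i$ are independent, $K\ge1$ and $\sum_i\log\mathbb E\cosh(K\xi_i/r)\le2K$, then $\|\sum_i\sigma_i\xi_i\|_K\le2er$. This follows from $|s|^K\le(r/e)^Ke^{K|s|/r}$.

**(T3)** For any filtration $(\mathcal G_k)$, any nonnegative variables $U_k$ and $p\ge1$,
$$
\Big\|\sum_k\mathbb E[U_k\mid\mathcal G_{k-1}]\Big\|_p\le p\,\Big\|\sum_kU_k\Big\|_p .
$$
This is the dual form of Doob's maximal inequality (Burkholder et al., 1972).

**(T4)** For a set $G$ with a metric, let $\gamma_q(G)=\inf\sup_{g\in G}\sum_{j\ge0}2^{j/q}\operatorname{diam}\mathcal A_j(g)$. The infimum is over nested partitions with $|\mathcal A_0|=1$ and $|\mathcal A_j|\le2^{2^j}$, and $\mathcal A_j(g)$ is the cell containing $g$.

We use the decomposition theorem for empirical processes (Bednorz and Martynek, 2022; Talagrand, 2021, Theorem 6.8.3). Let $(u_h)$ be a finite family of centered functions in $L_2(P)$, and let $Z_1,\dots,Z_N$ be i.i.d. from $P$. Then one can write $u_h=g_h+g'_h$ so that
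$$
\sqrt N\,\gamma_2(\{g_h\},L_2)+\gamma_1(\{g_h\},L_\infty)+\mathbb E\max_h\sum_{j\le N}|g'_h(Z_j)|\ \lesssim\ \mathbb E\max_h\Big|\sum_{j\le N}u_h(Z_j)\Big|.
$$

The last tool is a standard form of chaining with moments.

**Lemma 5.** *Let $(X_h)_{h\in\mathcal H}$ be a finite family, and let $K_1\ge2$ and $K_{j+1}=2K_j$. Let $\pi_1,\dots,\pi_J:\mathcal H\to\mathcal H$ satisfy $\log|\pi_j(\mathcal H)|\lesssim K_j$ and $\|X_h-X_{\pi_jh}\|_{K_j}\le\varepsilon_j(h)$, with $\pi_J$ the identity. Then*
$$
\mathbb E\max_h|X_h-X_{\pi_1h}|\lesssim\max_h\sum_j\varepsilon_j(h).
$$

*Proof.* There are at most $e^{CK_j}$ differences $X_{\pi_{j+1}h}-X_{\pi_jh}$, and each has $L_{K_j}$ norm at most $\varepsilon_j(h)+\varepsilon_{j+1}(h)$. Let $U$ be the largest ratio, over all $j$ and $h$, between the absolute value of such a difference and its norm. By Markov's inequality, $\Pr(U>s)\le\sum_j(e^C/s)^{K_j}\le2(e^C/s)^2$ for $s\ge2e^C$. Thus $\mathbb EU\lesssim1$, and summing the differences over $j$ gives the claim. ∎

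### A.2 Covering lemma

Let $P_1,\dots,P_T$ be probability measures on disjoint spaces. We call $t\in[T]$ a *type* and write $\mathbb E_t$ for expectation over $z\sim P_t$. All functions below are defined on the union of these spaces.

The first lemma finds a distribution over hypotheses whose one-point marginals are insensitive to conditioning. Its idea comes from the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012) and from the decompositions of Eldan (2020). Its conclusion is a form of the entropic independence of Anari et al. (2022).

**Lemma 6.** *Let $\Theta$ be a finite set with uniform distribution $\mu_0$. For each $\theta\in\Theta$, let $\theta^\flat$ be a function whose values on type $t$ lie in a set $\mathcal N_t$ of size at most $Q$, where $Q\ge2$. For a distribution $\nu$ on $\Theta$, let $\nu_z$ be the law of $\theta^\flat(z)$ when $\theta\sim\nu$. Then, for each $K>0$, there is a distribution $\mu$ with $\mathrm{KL}(\mu\|\mu_0)\le K$ such that, for all $\nu\ll\mu$,*
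$$
\sum_tI_t(\nu)\le\frac{T\log Q}{K}\,\mathrm{KL}(\nu\|\mu),\qquad\text{where } I_t(\nu)=\mathbb E_t\,\mathrm{KL}(\nu_z\|\mu_z).
$$

*Proof.* Let $\beta=K/(T\log Q)$, and let $H$ denote Shannon entropy. Choose $\mu$ to minimize the continuous function
$$
\mathcal J(\nu)=\mathrm{KL}(\nu\|\mu_0)+\beta\sum_t\mathbb E_tH(\nu_z).
$$
Then $\mathrm{KL}(\mu\|\mu_0)\le\mathcal J(\mu)\le\mathcal J(\mu_0)\le K$. On the support of $\mu$, define the finite quantity
$$
G(\theta)=\log\frac{\mu(\theta)}{\mu_0(\theta)}+\beta\sum_t\mathbb E_t\log\frac1{\mu_z(\theta^\flat(z))}.
$$
For $\nu\ll\mu$ we have the identity
$$
\mathcal J(\nu)=\mathrm{KL}(\nu\|\mu)+\mathbb E_\nu G-\beta\sum_tI_t(\nu).
$$
The last sum is nonnegative and vanishes at $\mu$. Hence $\mu$ also minimizes $\mathrm{KL}(\nu\|\mu)+\mathbb E_\nu G$. The unique minimizer of this function is proportional to $\mu e^{-G}$, so $G$ is constant. Therefore $0\le\mathcal J(\nu)-\mathcal J(\mu)=\mathrm{KL}(\nu\|\mu)-\beta\sum_tI_t(\nu)$. ∎

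Now suppose that each row $i\in[m]$ has $n$ distinct types $t(i,1),\dots,t(i,n)$, and let $m_t$ be the number of occurrences of type $t$. Let the $Z_{ik}\sim P_{t(i,k)}$ be independent, and write $Z_i=(Z_{i1},\dots,Z_{in})$.

Let $(E,|\cdot|)$ be a normed space of dimension $D$. Let the functions $\varphi_i$ satisfy $|\varphi_i(z,v)-\varphi_i(z,v')|\le\sum_k|v_k-v_k'|$ for $v,v'\in E^n$. For an $E$-valued function $\theta$, put
$$
X(\theta)=\sum_{i=1}^m\sigma_i\,\varphi_i\big(Z_i,\theta(Z_{i1}),\dots,\theta(Z_{in})\big),\qquad K_0=nTD^2\log^2(3n).
$$

**Lemma 7.** *Let $\Theta$ be a finite set of functions with $\sum_tm_t\mathbb E_t|\theta|^2\le\Delta^2$ and $|\theta|\le\omega$. Let $K\ge T$ and $\bar K=\max(K,K_0)$. There is a map $\pi:\Theta\to\Theta$ with $\log|\pi(\Theta)|\le5K$ such that, for all $\theta\in\Theta$,*
$$
\|X(\theta)-X(\pi\theta)\|_K\lesssim\Delta\sqrt{\bar K}+\omega\bar K .
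$$

The Lipschitz property alone would give $\Delta\sqrt{nK}+\omega K$. The lemma removes the factor $\sqrt n$ as soon as $K\ge K_0$.

*Proof.* We may assume $\Delta,\omega>0$ and ignore the types with $m_t=0$. Put $\alpha=\bar K/K\ge1$.

**Step 1: reduction to a separated set.** Call the vector with entries $j_t=1+\lfloor Tm_t\mathbb E_t|\theta|^2/\Delta^2\rfloor$ the *profile* of $\theta$. Its entries are positive integers with sum at most $2T$, so there are at most $4^T$ profiles. Fix one, and set
$$
s_t=\frac{j_t\Delta^2}{Tm_t},\qquad r_i^2=\sum_ks_{t(i,k)} .
$$
Every $\theta$ with this profile has $\mathbb E_t|\theta|^2\le s_t$. Moreover, $\sum_ir_i^2\le2\Delta^2$.

Let $r_*=C_*(\Delta\sqrt{\bar K}+\omega\bar K)$, where $C_*$ is a large universal constant. Among the functions with the fixed profile, choose a maximal set $\Theta'$ whose distinct elements satisfy $\|X(\theta)-X(\theta')\|_K>4er_*$. Since $4^{T+1}e^{2K}\le e^{5K}$, it suffices to show that $|\Theta'|\le4e^{2K}$.

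**Step 2: rounding.** Let $\mathcal N_t$ be a maximal $\sqrt{s_t/n}$-separated subset, containing $0$, of the ball of radius $\sqrt{ns_t}$ in $E$. Comparing volumes gives $|\mathcal N_t|\le Q:=(3n)^D$.

On type $t$, let $\theta^\flat(z)$ be a point of $\mathcal N_t$ nearest to $\theta(z)$ if $\theta(z)$ lies in this ball, and let it be $0$ otherwise. Then
$$
|\theta-\theta^\flat|\le|\theta|,\qquad|\theta^\flat|\le2|\theta|,\qquad\mathbb E_t|\theta-\theta^\flat|\le2\sqrt{s_t/n}. \tag{1}
$$
Let $\mu$ be the distribution on $\Theta'$ given by Lemma 6.

In Steps 3 to 5 we fix a row $i$. We write $r=r_i$, $t_k=t(i,k)$ and $z=(z_1,\dots,z_n)=Z_i$. Draw $\theta\sim\mu$ independently of $z$, and put
$$
v_k=\theta^\flat(z_k)\,\mathbf 1\{|\theta^\flat(z_k)|\le r/\sqrt\alpha\},\qquad\tau=\min(r/\sqrt\alpha,\ 2\omega).
$$
Thus $v_k\in\mathcal N_{t_k}$, $|v_k|\le\tau$ and $\mathbb E|v_k|^2\le4s_{t_k}$.

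**Step 3: the $v_k$ are nearly independent.** Let $\mathcal G_k$ be generated by $(z_j,v_j)_{j\le k}$, and let $\nu^k$ be the law of $\theta$ given $\mathcal G_k$. It is $\mu$ conditioned on producing $v_1,\dots,v_k$ at $z_1,\dots,z_k$, and it does not change if we also condition on all of $z$.

Let $p_k$ be the law of $v_k$ given $(\mathcal G_{k-1},z_k)$, and let $q_k$ be its law given $z_k$ alone. Define
$$
\eta_k=\mathbb E\Big[\sum_v\big(\sqrt{p_k(v)}-\sqrt{q_k(v)}\big)^2\ \Big|\ \mathcal G_{k-1}\Big],\qquad V=\sum_k\eta_k\le2n .
$$
The inner sum is at most $\mathrm{KL}(p_k\|q_k)$. Data processing, the convexity of $I_t$, and the identity $\nu^{k-1}=\mathbb E[\nu^n\mid\mathcal G_{k-1}]$ give
$$
\eta_k\le I_{t_k}(\nu^{k-1})\le\mathbb E[I_{t_k}(\nu^n)\mid\mathcal G_{k-1}].
$$
Let $\ell=\mathrm{KL}(\nu^n\|\mu)=-\log\Pr(v_1,\dots,v_n\mid z)$. Since $\mathbb Ee^\ell\le Q^n$, we have $\Pr(\ell>n\log Q+s)\le e^{-s}$, and so $\|\ell\|_p\le n\log Q+p$.

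The types $t_k$ are distinct. Hence (T3) and Lemma 6 give, for $1\le p\le n$,
$$
\|V\|_p\le p\,\frac{T\log Q}{K}\,\|\ell\|_p\le\frac{2pK_0}{K}\le2p\alpha .
$$
For $p>n$, the bound $\|V\|_p\le 2p\alpha$ follows from $V\le2n$. Expanding in power series yields
$$
\mathbb E\cosh(s\sqrt V)\le e^{C\alpha s^2},\qquad\mathbb E\cosh(sV)\le e^{C\alpha^2s^2},\qquad\mathbb Ee^{sV}\le e^{C\alpha s}. \tag{2}
$$
The first inequality holds for all $s$, and the other two hold for $0\le s\le c/\alpha$.

**Step 4: coupling.** We use the sequential coupling of Marton (1986). For each $k$ in turn, use fresh randomness to draw $\tilde v_k$ so that $(v_k,\tilde v_k)$ is a maximal coupling of $p_k$ and $q_k$. Given $z$ and all earlier pairs, $\tilde v_k$ has law $q_k$. Hence the $\tilde v_k$ are independent given $z$.

Let $Y_k=|v_k-\tilde v_k|\le2\tau$, and let $\mathcal G'_k$ be generated by $(z_j,v_j,\tilde v_j)_{j\le k}$. By maximality of the coupling,
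$$
\mathbb E[Y_k\mid\mathcal G'_{k-1},z_k]\le\sum_v|p_k(v)-q_k(v)|\,|v|.
$$
We also have
$$
\mathbb E[Y_k^2\mid\mathcal G'_{k-1},z_k]\le2\sum_v(p_k(v)+q_k(v))\,|v|^2 .
$$
Now use $|p-q|=|\sqrt p-\sqrt q|(\sqrt p+\sqrt q)$ and
$$
p+q\le(\sqrt p+\sqrt q)^2\le8q+2(\sqrt p-\sqrt q)^2 .
$$
Averaging over $z_k$, with the Cauchy–Schwarz inequality for the first moment, we obtain
$$
\mathbb E[Y_k\mid\mathcal G'_{k-1}]\lesssim\sqrt{\eta_ks_{t_k}}+\tau\eta_k,\qquad
\mathbb E[Y_k^2\mid\mathcal G'_{k-1}]\lesssim s_{t_k}+\tau^2\eta_k .
$$
Therefore the martingale $N=\sum_k(Y_k-\mathbb E[Y_k\mid\mathcal G'_{k-1}])$ satisfies
$$
\sum_kY_k\le|N|+Cr\sqrt V+C\tau V,\qquad\langle N\rangle\lesssim r^2+\tau^2V. \tag{3}
$$

**Step 5: concentration in one row.** Call a variable $\xi$ *tame* if, for some universal constants,
$$
\mathbb E\cosh(\lambda\xi)\le\exp(C\lambda^2\alpha r^2)\qquad\text{whenever }|\lambda|\le c/(\alpha\omega).
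$$
By the convexity of $\cosh$, a variable is tame if its absolute value is bounded by the sum of the absolute values of a fixed number of tame variables.

Let $\bar\varphi_i(z)=\mathbb E[\varphi_i(z,\tilde v)\mid z]$, which does not depend on $\theta$. We claim that
$$
\xi_i=\varphi_i(z,\theta(z_1),\dots,\theta(z_n))-\bar\varphi_i(z)
$$
is tame. We bound it by three terms:
$$
|\xi_i|\le\sum_k|\theta(z_k)-v_k|+\sum_kY_k+|\varphi_i(z,\tilde v)-\bar\varphi_i(z)| .
$$

*First term.* Given $\theta$, its summands are independent and bounded by $|\theta(z_k)|\le\omega$. Their second moments sum to at most $r^2$. By (1), their means sum to at most
$$
\sum_k\Big(2\sqrt{s_{t_k}/n}+\frac{4s_{t_k}}{r/\sqrt\alpha}\Big)\le6r\sqrt\alpha .
$$
So this term is tame by (T1).

*Second term.* By (2), $r\sqrt V$ is tame. So is $\tau V$, because $\tau\le2\omega$ and $\tau^2\alpha^2\le\alpha r^2$. For $|\lambda|\le c/(\alpha\omega)$, the Cauchy–Schwarz inequality, (T1), (3) and (2) give
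$$
\mathbb Ee^{\lambda N}\le\big(\mathbb Ee^{4\lambda^2\langle N\rangle}\big)^{1/2}\le e^{C\lambda^2(r^2+\tau^2\alpha)}\le e^{2C\lambda^2r^2}.
$$
Hence $N$ is tame, and by (3) so is $\sum_kY_k$.

*Third term.* Let $e_k=\mathbb E[|\tilde v_k|^2\mid z_k]\le\tau^2$. Given $z$, the Doob martingale of $\varphi_i(z,\tilde v)$ has increments bounded by $|\tilde v_k|+\sqrt{e_k}\le2\tau$. Its conditional variances are at most $4e_k$. The $e_k$ are independent, with means at most $4s_{t_k}$. For $2|\lambda|\tau\le1$, (T1) and the inequality $e^s\le1+2s$ on $[0,1]$ give
$$
\mathbb Ee^{\lambda(\varphi_i(z,\tilde v)-\bar\varphi_i(z))}\le\mathbb Ee^{4\lambda^2\sum_ke_k}\le e^{32\lambda^2r^2}.
$$
This proves the claim.

**Step 6: conclusion.** Take $\lambda=K/r_*$. If $C_*$ is large enough, then $\lambda\le c/(\alpha\omega)$, and Jensen's inequality gives
$$
\mathbb E_{\theta\sim\mu}\sum_i\log\mathbb E[\cosh(\lambda\xi_i)\mid\theta]\le C\lambda^2\alpha\sum_ir_i^2\le K .
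$$
The sum over $i$ is nonnegative, so it is at most $2K$ on a set of $\mu$-measure at least $1/2$. By (T2), every $\theta$ in this set satisfies
$$
\Big\|X(\theta)-\sum_i\sigma_i\bar\varphi_i(Z_i)\Big\|_K\le2er_* .
$$
Since $\Theta'$ is separated, the set has only one element. Thus $\mu$ has an atom of mass at least $1/2$, and
$$
K\ge\mathrm{KL}(\mu\|\mu_0)\ge\tfrac12\log|\Theta'|-\log2 .
$$
This gives $|\Theta'|\le4e^{2K}$. ∎

### A.3 Contraction inequality

*Proof of Theorem 2.* By monotone convergence we may assume that $\mathcal H$ is finite. We may also assume $0<b:=b(\mathcal H)<\infty$.

Include $x$ in $\zeta$, subtract a fixed element of $\mathcal H$ from all its elements, and shift $\psi$ accordingly. Neither side of the inequality changes. We now have $0\in\mathcal H$ and $\sum_k\mathbb E\|\mathbf h_k(x^k)\|^2\le b^2$ for all $h$. Put $W=m\,\mathfrak R^{\rm loc}_m(\mathcal H)$.

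**Step 1: reduction to scalar functions.** The types are the $T=nA$ pairs $t=(k,a)$. Let $p_t=\Pr(a^k=a)$, and ignore the types with $p_t=0$. A point of type $t$ is a triple $z=(t,x,\epsilon)$. Under $P_t$, the input $x$ has law $P_{k,a}$, and $\epsilon$ is independent of it and uniform on $\{\pm1\}^d$. Put
$$
Z_{ik}=((k,a_i^k),x_i^k,\epsilon_{ik}),\qquad u_h(z)=\langle\epsilon,\mathbf h_k(x)\rangle .
$$
Then $W=\mathbb E\max_h\sum_{i,k}u_h(Z_{ik})$ and $\sum_tp_t\mathbb E_tu_h^2\le b^2$.

Write $\zeta_i$ as a function of $Z_i$ and an independent uniform variable. Let $\mathbb E_0$ denote expectation given these uniform variables and all hidden states. Under $\mathbb E_0$, the $Z_{ik}$ are as in Appendix A.2.

With $D=100d$, there are vectors $\mathbf e_1,\dots,\mathbf e_D\in\{\pm1\}^d$ such that
$$
\frac1D\sum_j|\langle\mathbf e_j,w\rangle|\ge\frac{\|w\|}2\qquad\text{for all }w\in\mathbb R^d.
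$$
Indeed, for random sign vectors the left side has mean at least $\|w\|/\sqrt2$, by Khintchine's inequality. By symmetrization and scalar contraction, its largest downward deviation on the unit ball has expectation at most $2\sqrt{d/D}=1/5$.

Let $E=\mathbb R^D$ with the norm $|v|=\frac1D\sum_j|v_j|$. With $\circ$ denoting the entrywise product, let $J_\epsilon w=(\langle\epsilon\circ\mathbf e_j,w\rangle)_{j\le D}$, so that $|J_\epsilon w|\ge\|w\|/2$. Define
$$
\varphi_i(Z_i,v)=\inf_{w}\Big\{\tfrac12\psi(\zeta_i,w)+\sum_k|v_k-J_{\epsilon_{ik}}w_k|\Big\}.
$$
This function has the Lipschitz property required in Appendix A.2. It equals $\frac12\psi(\zeta_i,w)$ at $v=(J_{\epsilon_{ik}}w_k)_k$.

Lift a scalar function $g$ to $\vec g(t,x,\epsilon)=(g(t,x,\epsilon\circ\mathbf e_j))_{j\le D}$, and write $X(g)$ for $X(\vec g)$. The left side of the theorem is $\frac2m\mathbb E\max_hX(u_h)$.

Since $\epsilon\circ\mathbf e_j$ is uniform, lifting does not increase $L_2(P_t)$ or $L_\infty$ norms. For the same reason, any two families of scalar functions satisfy
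$$
\mathbb E_0\max_h|X(g_h)-X(\tilde g_h)|\le\mathbb E_0\max_h\sum_{i,k}|g_h-\tilde g_h|(Z_{ik}). \tag{4}
$$
Let $W_0=\mathbb E_0\max_h\sum_{i,k}u_h(Z_{ik})$, so that $\mathbb EW_0=W$. For any 1-Lipschitz functions $\chi_t$, symmetrization and scalar contraction give
$$
\mathbb E_0\max_h\sum_{i,k}\chi_{t(i,k)}(u_h(Z_{ik}))\le\max_h\sum_tm_t\mathbb E_t\chi_t(u_h)+2W_0 . \tag{5}
$$

**Step 2: rare types.** Call $t$ *rare* if $mp_t<8\log(2T)$, and *frequent* otherwise. Replace each $u_h$ by $0$ on the rare types. By (4) and (5), this changes $\mathbb E\max_hX(u_h)$ by at most
$$
2W+\mathbb E\max_h\sum_{t\text{ rare}}m_t\mathbb E_t|u_h|
\ \le\ 2W+b\sqrt m\,\Big(\sum_{t\text{ rare}}\frac{\mathbb Em_t^2}{mp_t}\Big)^{1/2}
\ \lesssim\ W+b\sqrt{mT\log(2T)} .
$$
We used the Cauchy–Schwarz inequality and $\mathbb Em_t^2\le mp_t+(mp_t)^2$. By Jensen's inequality the replacement does not increase $W_0$, so (5) remains valid. From now on, all functions vanish on the rare types.

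**Step 3: decomposition.** We compare the points $Z_{ik}$ with $mn$ i.i.d. points from $P=\sum_t(p_t/n)P_t$. In both samples, the number $N_t$ of points of type $t$ is binomial with mean $mp_t$. Let $\Gamma=\max(1,\max_{t\text{ frequent}}N_t/(mp_t))$. For frequent $t$, Chernoff's bounds give
$$
\Pr(N_t<mp_t/2)\le\frac1{2T},\qquad\Pr(N_t\ge s\,mp_t)\le(2T)^{-8s}\quad(s\ge e^2).
$$
In particular, $\mathbb E\Gamma\lesssim1$.

Consider a finite family of functions that are all nonnegative, or all centered on each type. Let $\Omega(\mathbf N)$ be the expected maximum of their sums over independent points with type counts $\mathbf N$. The function $\Omega$ is nonnegative, nondecreasing and subadditive. With $N^*_t=\lceil mp_t/2\rceil$, both samples therefore satisfy
$$
\tfrac12\,\Omega(\mathbf N^*)\le\mathbb E\,\Omega(\mathbf N)\le\mathbb E\lceil2\Gamma\rceil\;\Omega(\mathbf N^*).
$$
So the expected maxima for the two samples agree up to a universal factor.

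Apply (T4) to $(u_h)$ and the i.i.d. sample. The family contains $0$ and the process is symmetric, so the comparison bounds the right side of (T4) by $CW$. We obtain $u_h=g_h+g_h'$. Setting both parts to $0$ on the rare types only decreases the left side of (T4). A second use of the comparison gives
$$
\mathbb E\max_h\sum_{i,k}|g'_h(Z_{ik})|\lesssim W. \tag{6}
$$
Intersecting the partitions for $\gamma_2$ and $\gamma_1$ gives partitions $\mathcal A_j$ of $\mathcal H$ with $\log|\mathcal A_j|\lesssim2^j$ and
$$
\max_h\sum_j\Big(2^{j/2}\sqrt{mn}\,\Delta_j(h)+2^j\omega_j(h)\Big)\lesssim W . \tag{7}
$$
Here $\Delta_j(h)$ and $\omega_j(h)$ are the $L_2(P)$ and $L_\infty$ diameters of $\{g_{h'}:h'\in\mathcal A_j(h)\}$.

From now on, $\Gamma$ refers to the actual sample. It is constant under $\mathbb E_0$, and $\sum_tm_t\mathbb E_tg^2\le\Gamma mn\|g\|_{L_2(P)}^2$.

**Step 4: fine scales.** Let $j_0$ be the least $j$ with $2^j\ge K_0$. For each $j\ge j_0$ and each cell of $\mathcal A_j$, fix an element $h_*$ of the cell. Apply Lemma 7 with $K=2^j$ to the functions $\vec g_h-\vec g_{h_*}$, for $h$ in the cell, absorbing $\vec g_{h_*}$ into the $\varphi_i$. This gives maps $\pi_j$ with $\log|\pi_j(\mathcal H)|\lesssim2^j$ such that, under $\mathbb E_0$,
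$$
\|X(g_h)-X(g_{\pi_jh})\|_{2^j}\lesssim2^{j/2}\sqrt{\Gamma mn}\,\Delta_j(h)+2^j\omega_j(h).
$$
Once $2^j\ge\log|\mathcal H|$, we take $\pi_j$ to be the identity.

Let $\mathcal H_0=\pi_{j_0}(\mathcal H)$, so that $\log|\mathcal H_0|\lesssim K_0$. Lemma 5, (7) and two uses of (4) give
$$
\mathbb E_0\max_{h\in\mathcal H}X(u_h)\le\mathbb E_0\max_{h\in\mathcal H_0}X(u_h)+C\sqrt\Gamma\,W+2\,\mathbb E_0\max_h\sum_{i,k}|g'_h(Z_{ik})| . \tag{8}
$$

**Step 5: coarse scales.** Let $\Delta=b\sqrt{\Gamma m}$ and $\omega=\Delta/\sqrt{K_0}$. Then $\sum_tm_t\mathbb E_tu_h^2\le\Delta^2$ for all $h$. Let $\bar u_h$ be $u_h$ clipped to $[-\omega,\omega]$. Apply (4), and then (5) with $\chi_t(s)=(|s|-\omega)_+\le s^2/\omega$:
$$
\mathbb E_0\max_h|X(u_h)-X(\bar u_h)|\le\Delta\sqrt{K_0}+2W_0 .
$$
Apply Lemma 7 to the lifts of $(\bar u_h)_{h\in\mathcal H_0}$ with $K=2T,4T,\dots$, and use the identity map at the first $K\ge K_0$. There are $O(\log(3nd))$ levels. At each level, the error is at most a constant times $\Delta\sqrt{K_0}+\omega K_0=2\Delta\sqrt{K_0}$.

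By Lemma 5, at a cost of $C\Delta\sqrt{K_0}\log(3nd)$ we may therefore restrict the maximum to a set of at most $e^{10T}$ hypotheses. For each of them, the Lipschitz property, (T1) and (T2) give
$$
\|X(\bar u_h)-X(0)\|_{2T}\lesssim\Delta\sqrt{nT}+\omega T\lesssim\Delta\sqrt{K_0}.
$$
The expected maximum of $e^{10T}$ variables is at most $e^5$ times their largest $L_{2T}$ norm. Since $\mathbb E_0X(0)=0$, we conclude that
$$
\mathbb E_0\max_{h\in\mathcal H_0}X(u_h)\lesssim W_0+b\sqrt{\Gamma mK_0}\,\log(3nd). \tag{9}
$$

Take expectations in (8) and (9), use (6) and $\mathbb E\Gamma\lesssim1$, and add the cost of Step 2. Since $\sqrt{K_0}=100\,nd\sqrt A\log(3n)$, the total is at most $C(W+\kappa b\sqrt m)$. ∎

### A.4 Structured prediction learning bounds

*Proof of Theorem 1.* If $\mathsf h(x)\ne y$, the choice $y'=\mathsf h(x)$ shows that both margin losses are at least $\mathsf L(\mathsf h(x),y)$. This gives the first inequality in each line.

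The margin losses take values in $[0,M]$. By the standard Rademacher bound (Mohri et al., 2012, Theorem 3.1), it suffices to bound twice the Rademacher complexity of each loss class. With respect to $\max_y|h(x,y)-h'(x,y)|$, the additive loss is $2/\rho$-Lipschitz and the multiplicative loss is $2M/\rho$-Lipschitz. The Cauchy–Schwarz inequality within each block gives
$$
\max_y|h(x,y)-h'(x,y)|\le\sum_k\|\mathbf h_k(x^k)-\mathbf h_k'(x^k)\| .
$$
Theorem 2, with $\zeta=y$, now gives the second entry of the minimum. Applying the Cauchy–Schwarz inequality over all of $F$, followed by Lemma 5 of Cortes et al. (2016), gives the first entry. Both entries bound the same Rademacher complexity, so no union bound is needed. ∎

*Proof of Corollary 3.* We use rejection sampling, as in Haghtalab et al. (2021). Generate each $x^k$ in turn as the first accepted element of an i.i.d. stream from $\mu_k$, where each trial succeeds with probability $1/A$. The probability that some position needs more than $J$ trials is at most $ne^{-J/A}\le1/(2m)$. On that event, replace the loss of the example by $0$. This changes the Rademacher complexity of the loss class by at most $M/(2m)$.

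The first $J$ elements of the $n$ streams are $nJ$ independent local inputs. Let $\zeta$ record the accepted indices and the label. The modified loss has the same Lipschitz constant as before in the scores of these inputs. Their local complexity is $J\,\mathfrak R^{\rm loc}_{mJ}(\mathcal H)$, and their diameter is $\sqrt J\,b(\mathcal H)$. Apply Theorem 2 with one hidden state, and conclude as above. ∎

### A.5 Lower bound

*Proof of Theorem 4.* We give one problem with a gap of order $r/\rho$, and another with a gap of order $\min\{\sqrt n\,r,\ nb\sqrt{A/m}\}/\rho$. The larger of the two gaps proves the theorem.

In both problems we choose how ties are broken. Adding a small fixed perturbation to all hypotheses enforces this choice. It leaves the complexity and the diameter unchanged, and changes the margin losses arbitrarily little.

**First problem.** All positions except the first have a constant input, a single label and zero score. Let $x^1$ be uniform on $[N]$, let $\mathcal Y_1=\{0,1\}$, and let the true label always be $0$. An error costs $M=r/\rho$.

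For $I\subseteq[N]$ with $|I|\le m$, put $h_I(x,0)=0$ and $h_I(x,1)=-r\,\mathbf 1\{x^1\in I\}$. Ties go to label $1$. Then $\mathfrak R^{\rm loc}_m\le r$, and $b(\mathcal H)\le r\sqrt{2m/N}\le b$ for large $N$. When $I$ is the set of sampled inputs, both empirical margin losses vanish, while $R(h_I)\ge M(1-m/N)$.

**Second problem.** We attach unrelated losses to the words of a code, an idea used by Feldman (2016). A greedy construction gives a code $\mathcal C\subseteq\{0,1\}^n$ that contains $0$, has minimum distance at least $n/4$, and has size $|\mathcal C|\ge e^{n/8}$.

Let $a$ be uniform on $[A]$, and put $x^k=a^k=a$ for all $k$. Each position has four labels: two *plain* bits and two *marked* bits. The true output is a uniformly random marked word, independent of $a$.

For $w=(w_1,\dots,w_A)\in\mathcal C^A$, the hypothesis $h_w$ gives score $-\beta$ to the plain bit $1-w_{a,k}$ at position $k$, and score $0$ to the other three labels. Ties go to plain bits, so $h_w$ predicts the plain word $w_a$. Summing the absolute values of the Rademacher sums over states, positions and plain bits gives $\mathfrak R^{\rm loc}_m\le2\beta n\sqrt{A/m}$. Also, $b(\mathcal H)\le\beta\sqrt{2n}$. We therefore take
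$$
\beta=\min\Big\{\frac{r}{2n}\sqrt{\frac mA},\ \frac b{\sqrt{2n}}\Big\},\qquad M=\frac{\beta n}{2\rho}.
$$
For a plain word $v\in\mathcal C$ and a marked word $y$, define
$$
\mathsf L(v,y)=\tfrac M4\big(3-\chi_v(y)\big),\qquad\text{where }\chi_0=0\text{ and }\chi_v(y)=(-1)^{\langle v,y\rangle}\text{ for }v\ne0 .
$$
Every other pair of distinct outputs has loss $M/2$. Then $R(h_w)=3M/4$ for all $w$.

Both margin losses equal $\mathsf L(w_a,y)$. To see this, note that $y$ and $w_a$ both have the maximal score $0$, so $y'=w_a$ contributes $\mathsf L(w_a,y)\ge M/2$. Any other codeword has score at most $-\beta n/4=-M\rho/2$, so it contributes at most $M/2$. Every remaining $y'\ne y$ has loss $M/2$ and a nonpositive score.

It follows that the supremum of the gap over $\mathcal H$ equals
$$
\frac M{4m}\sum_{a=1}^A\max_{v\in\mathcal C}S_{a,v},\qquad S_{a,v}=\sum_{i:\,a_i=a}\chi_v(y_i).
$$
Each maximum is nonnegative, since $S_{a,0}=0$. Let $m_a$ be the number of examples in state $a$. With probability at least $1/2$, we have $m_a\ge\lfloor m/A\rfloor\ge\max(n,m/(2A))$. Condition on the states, and suppose that this event holds.

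For $v\ne0$, the variables $S_{a,v}$ are pairwise independent, and each is a sum of $m_a$ independent signs. Such a sum is at least $s\sqrt{m_a}$ with probability at least $ce^{-Cs^2}$, for $0\le s\le c\sqrt{m_a}$ (Montgomery-Smith, 1990). So each of them is at least $c\sqrt{nm_a}$ with probability at least $ce^{-n/8}$.

There are at least $e^{n/8}/2$ nonzero codewords. By the second moment method, one of these events occurs with probability at least $c$. Hence $\mathbb E\max_vS_{a,v}\ge c\sqrt{nm/A}$, and the expected gap is at least
$$
cM\sqrt{\frac{nA}m}\ \gtrsim\ \frac1\rho\min\Big\{\sqrt n\,r,\ nb\sqrt{\frac Am}\Big\}. \qquad∎
$$
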